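\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{Error Exponents of Universal Source Coding in Near-Linear Expected Time and an Application to Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct universal codes for a finite-alphabet memoryless source with side information at $K$ decoders. At every rate above the largest conditional entropy, encoding takes near-linear time, decoding takes near-linear expected time, and each decoder with the largest conditional entropy attains the random coding exponent. If one of these decoders has nonzero conditional varentropy and the rate is close enough to the limit, then the largest of the $K$ error probabilities has the optimal exponent. Our bound on the worst-case decoding time is only subexponential. We also give an application to discrete memoryless channels.
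\end{abstract}

\section{Introduction}
Suppose that one description of a memoryless source $X$ is sent to $K$ decoders, and that decoder $k$ observes side information $Y_k$. The smallest possible rate is $H^*=\max_k H(X|Y_k)$ \cite{SW}. Ye and Barg \cite{YB} approached this rate with low complexity by chaining polar codes, building on the universal constructions in \cite{HU,SaW}. Universal polarization was later extended to processes with memory \cite{ST}. The error bound in \cite{YB} is of order $2^{-N^\beta}$, $\beta<1/2$, where $N$ is the length of a polar block. For a known channel, large kernels allow any $\beta<1$ \cite{WD}. None of these bounds gives a positive error exponent.

When complexity is ignored, much more is possible. Random binning attains the random coding exponent, which is optimal up to a critical rate \cite{Gal76,CK}, and it does so universally \cite{Cs}. Its decoder searches an exponentially large set. Concatenated and expander codes have positive exponents under polynomial-time decoding \cite{For,BZ,BaZ,CME}, but in general these exponents fall short of the random coding exponent. Thommesen \cite{Th} showed that concatenated codes lose nothing under maximum likelihood decoding, so the difficulty is algorithmic. Recently Silas \cite{Sil}, using the counting algorithm of \cite{ETH}, list decoded binary LDPC codes up to capacity in time $2^{O(n/\sqrt{\log n})}$. To our knowledge, the random coding exponent has not been attained at rates near the limit in polynomial expected time, even for $K=1$ and a binary symmetric pair $(X,Y)$.

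In this paper we strengthen the main theorem of \cite{YB}. At every rate above $H^*$, the error probability of each decoder is exponentially small, and its expected running time is near-linear. Every decoder with $H(X|Y_k)=H^*$ attains its random coding exponent. If one such decoder has nonzero conditional varentropy, then at rates close to $H^*$ no code of any complexity has a better exponent for the largest error probability. If we give up near-linear expected time, then one code comes within $\epsilon$ of the random coding exponent for all distributions on the given alphabets, with worst-case decoding time $\exp(n^{1-\epsilon+o(1)})$. The construction involves one random choice, and the results are asymptotic: they do not improve the block length needed for a given gap to $H^*$.

The main tool is a soft-decision decoder for Reed--Solomon codes over prime fields. Its decoding radius, measured in log-likelihood, can be made an arbitrary fraction $\theta<1$ of the information-theoretic limit, in time $\exp(n^{\theta+o(1)})$. It belongs to the interpolation framework of Guruswami and Sudan \cite{GS} and Koetter and Vardy \cite{KV}. The idea of interpolating with derivatives that are not part of the codeword is borrowed from the recent work on list decoding Reed--Solomon codes up to capacity \cite{BCP}; see also \cite{Jer}. The method of solving the resulting differential equation is Kopparty's \cite{Kop}. We use multiplicities that are logarithmic in the posterior probabilities, together with a dimension count that has the sharp leading constant.

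The scheme and the main theorem appear in Section~\ref{s2}. The soft-decision decoder is analyzed in Section~\ref{s3}. In Section~\ref{s4} we apply the same method to discrete memoryless channels.

\section{Problem Statement and Coding Scheme}\label{s2}
\subsection{Problem Statement and Preliminaries}
Let $\cX$ and $\cY$ be finite sets and $q=|\cX|\ge2$. We write $\log$ for the logarithm to base $q$, and measure rates and entropies in this base. Put $[m]=\{1,\dots,m\}$ and $t^+=\max(t,0)$. Running times count bit operations on a random access machine that is given the code. The notation $\tO(n)$ means at most $n(\log n)^C$ for all large $n$, where $C$ is an absolute constant.

A code of length $n$ and rate $R$ consists of an encoder $f:\cX^n\to\cX^{\lfloor nR\rfloor}$ and a decoder $g:\cX^{\lfloor nR\rfloor}\times\cY^n\to\cX^n$. For $n$ independent copies of $(X,Y)\sim P$, its error probability is
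$$P_e=\Pr[g(f(X^{1:n}),Y^{1:n})\ne X^{1:n}].$$
With $K$ decoders we take $\cY$ to contain all the side information alphabets, and write $P_e^k$ for the error probability with $Y=Y_k$.

For $\rho\ge0$ define Gallager's function
$$F(\rho)=\log\sum_y\Big(\sum_xP(x,y)^{1/(1+\rho)}\Big)^{1+\rho}.$$
Let $H_\rho(X|Y)=F(\rho)/\rho$ for $\rho>0$ and $H_0(X|Y)=H(X|Y)$. This is the conditional R\'enyi entropy of order $1/(1+\rho)$. It is continuous and nondecreasing in $\rho$. The random coding exponent is
$$E_{\rm r}(R)=\max_{0\le\rho\le1}\rho\,(R-H_\rho(X|Y)).$$
For a distribution $Q$ on $\cX\times\cY$, let $H(Q)$ be the conditional entropy of the first coordinate given the second. Two applications of Jensen's inequality give the standard bound
\begin{equation}\label{var}
\rho H(Q)-D(Q\|P)\le F(\rho).
\end{equation}

We call $(X,Y)$ \emph{nondegenerate} if the conditional varentropy $\operatorname{Var}(\log P(X|Y))$ is positive. In this case $F$ is strictly convex. The sphere-packing bound \cite{Gal76,CK} says that every sequence of codes of rate $R$ satisfies
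$$\limsup_{n\to\infty}-\tfrac1n\log P_e\le\sup_{\rho\ge0}\,(\rho R'-F(\rho))\quad\text{for all }R'>R.$$
Hence, for a nondegenerate pair, $E_{\rm r}(R)$ is the best possible exponent whenever $H(X|Y)<R<F'(1)$.

\subsection{Informal description: The case of $K=1$}
Cut the source sequence into short pieces, and send a hash of each piece at a rate $r$ slightly above $H(X|Y)$. Group the pieces into blocks of about $\log n$ symbols, and read each block as an element of a prime field of size about $n$. The remaining rate $R-r$ is spent on a Reed--Solomon syndrome of the word formed by the blocks.

Typically the hashes and the side information determine nearly all the blocks, and classical Reed--Solomon decoding corrects the rest. Otherwise the decoder is left with a distribution on the candidates for each block. Let $L$ be minus the log-probability of the true word under the product of these distributions. At most $q^L$ words are equally or more likely, so the syndrome should identify the true word as long as $L<n(R-r)$. We shall see that $\E q^{\rho L}$ is at most about $q^{n\rho(H_\rho-r)^+}$. Since $H_\rho\ge H\approx r$, the rate $r$ cancels in the Chernoff bound, which leaves $E_{\rm r}(R)$.

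The soft-decision decoder finds the word for $L$ up to about $\theta n(R-r)$. It is slow, but it is called so rarely that its contribution to the expected time is negligible.

\subsection{Formal description of the coding scheme}
\begin{theorem}\label{main}
Fix $\cX$, $\cY$, and numbers $0\le r<R<1$ and $0<\theta<1$. For every sufficiently large $n$ there is a code $(f,g)$ of length $n$ and rate $R$, not depending on the distribution of $(X,Y)$, with the following properties.

(a) For every distribution $P$ on $\cX\times\cY$ we have $P_e\le q^{-n(E-o(1))}$, where
\begin{equation}\label{E}
E=\max_{0\le\rho\le1}\rho\,\big(\theta(R-r)-(H_\rho(X|Y)-r)^+\big)
\end{equation}
and the term $o(1)$ does not depend on $P$.

(b) On every input, the encoder runs in time $\tO(n)$ and the decoder runs in time $\exp(O(n^\theta\log^2n))$.

(c) Let $\delta>0$ and let $n$ be large enough in terms of $\delta$. If $H(X|Y)\le r-\delta$, then with probability at least $1-\exp(-n/\log^2n)$ the decoder stops in time $\tO(n)$ with the correct output, and its expected running time is $\tO(n)$.
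\end{theorem}

The proof uses the following result, which is proved in Section~\ref{s3}, and two lemmas.

\begin{theorem}\label{soft}
Let $p$ be a prime, $1\le\kappa\le m<p$, and let $T\ge100$ be an integer with $2T\ln T\le p$. Given probability distributions $\pi_1,\dots,\pi_m$ on $\F_p$ with rational values, one can deterministically compute a list of polynomials over $\F_p$ of degree less than $\kappa$ that contains every such polynomial $\varphi$ with
\begin{equation}\label{radius}
\sum_{i=1}^m\ln\frac1{\pi_i(\varphi(i))}\le(m-\kappa)\ln T-m(2\ln\ln T+5).
\end{equation}
The running time is $\exp(O(T\ln^2p))$ times a polynomial in the input length.
\end{theorem}

The first lemma supplies the hash for pieces of length $a$. Let $J=(a+1)^{q|\cY|}$, an upper bound on the number of joint types. If $(x,y)\in\cX^a\times\cY^a$ has joint type $Q$, put
$$w(x|y)=\prod_{j=1}^aQ(x_j|y_j)=q^{-aH(Q)}.$$
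For a map $h$ on $\cX^a$ let
$$\Lambda(x,y)=\sum_{x'\ne x:\ h(x')=h(x)}\frac{w(x'|y)}{w(x|y)}.$$

\begin{lemma}\label{inner}
In time $\exp(O(a))$ one can find a map $h:\cX^a\to\cX^{\lceil ar\rceil}$ such that for every $P$ and every $0<\rho\le1$,
\begin{equation}\label{moment}
\E\,\Lambda(X^{1:a},Y^{1:a})^\rho\le J^3q^{a\rho(H_\rho(X|Y)-r)}.
\end{equation}
\end{lemma}
\begin{proof}
For fixed $y$, at most $q^{aH(Q)}$ sequences $x$ have joint type $Q$ with $y$. Therefore $\sum_xw(x|y)\le J$. Carter and Wegman \cite{CW} give an explicit family of $O(q^{2a})$ maps $\cX^a\to\cX^{\lceil ar\rceil}$ in which any two distinct inputs collide under at most a fraction $q^{-ar}$ of the maps. Let $S_h(Q)$ be the average of $w(x|y)\Lambda(x,y)$ over the pairs of type $Q$. The mean of $\sum_QS_h(Q)$ over the family is at most $J^2q^{-ar}$. We choose the map that minimizes this sum by exhaustive search.

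For this map, the average of $\Lambda$ over the pairs of type $Q$ is at most $J^2q^{a(H(Q)-r)}$. These pairs are equally likely under $P$, and their total probability is at most $q^{-aD(Q\|P)}$. By concavity,
$$\E\Lambda^\rho\le\sum_Qq^{-aD(Q\|P)}J^{2\rho}q^{a\rho(H(Q)-r)},$$
and \eqref{var} completes the proof.
\end{proof}

The second lemma concerns the outer code. Let $p,m,\kappa,T$ be as in Theorem~\ref{soft}, let $d=m-\kappa\ge1$, and let $0\le\tau\le d/2$ be an integer. For $\lambda\in(\F_p^*)^m$, define the syndrome of $z\in\F_p^m$ by
$$s_\lambda(z)=\Big(\sum_{i=1}^m\lambda_iz_i\,i^j\Big)_{j=0}^{d-1}.$$
Its kernel is the generalized Reed--Solomon code
$$\cC_\lambda=\{(\gamma_i\varphi(i))_{i\in[m]}:\deg\varphi<\kappa\},\qquad\gamma_i^{-1}=\lambda_i\prod_{j\in[m],\,j\ne i}(i-j),$$
which has minimum distance $d+1$. Encoding, computing a syndrome, and recovering an error pattern of weight at most $d/2$ from its syndrome each take time $m(\log p)^{O(1)}$ \cite{Jus,GG}.

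The \emph{two-stage decoder} receives a syndrome $s$, a guess $\hat z\in\F_p^m$, and rational distributions $\pi_1,\dots,\pi_m$. Put
\begin{equation}\label{L}
L(z)=\sum_{i=1}^m\log\frac1{\pi_i(z_i)},\qquad L_0=d\log T-\frac{m(2\ln\ln T+5)}{\ln q}.
\end{equation}

\emph{Stage 1.} If some word with syndrome $s$ lies within Hamming distance $\tau$ of $\hat z$, output it and stop. This stage does not use the $\pi_i$.

\emph{Stage 2.} Find any word $z^\circ$ with syndrome $s$, and apply Theorem~\ref{soft} to the distributions $c\mapsto\pi_i(z_i^\circ+\gamma_ic)$. This gives a list of words with syndrome $s$, which contains all such words with $L\le L_0$. Output a member of the list with the smallest value of $L$, or an arbitrary word if the list is empty.

\begin{lemma}\label{outer}
Fix $z,\hat z,\pi_1,\dots,\pi_m$ with $L(z)<\infty$, and run the two-stage decoder with $s=s_\lambda(z)$. If $z$ is within distance $\tau$ of $\hat z$, then Stage 1 outputs $z$. In any case, for uniformly random $\lambda$ and every $0\le\rho\le1$, the output differs from $z$ with probability at most
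\begin{equation}\label{cond}
2^{m+1}p^\tau q^{\rho(L(z)-L_0)}.
\end{equation}
\end{lemma}
\begin{proof}
The first claim holds because $2\tau<d+1$.

Let $z'\ne z$. If these words differ in at most $d$ positions, their syndromes are different. Otherwise choose $d$ positions where they differ, and fix $\lambda$ outside these positions. A Vandermonde matrix is invertible, so at most one choice of the remaining $d$ multipliers makes the syndromes equal. Thus
$$\Pr[s_\lambda(z')=s_\lambda(z)]\le(p-1)^{-d}\le T^{-d}\le q^{-L_0}.$$

If $L(z)>L_0$, then \eqref{cond} exceeds $1$. If $L(z)\le L_0$, an error requires a word $z'\ne z$ with the same syndrome that either lies within distance $\tau$ of $\hat z$ or has $L(z')\le L(z)$. There are at most $2^mp^\tau$ words of the first kind and at most $q^{L(z)}$ of the second, and neither set depends on $\lambda$. The union bound gives $2^{m+1}p^\tau q^{L(z)-L_0}$, which is at most \eqref{cond}.
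\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Choose a prime $n<p\le2n$ and set
\begin{gather*}
a=\lceil\sqrt{\log n}\,\rceil,\qquad\ell=a\lfloor(\log n)/a\rfloor,\qquad m=\lfloor n/\ell\rfloor,\\
d=\Big\lfloor\frac{n(R-r)-2n/a}{\log p}\Big\rfloor,\qquad\tau=\lfloor m/a\rfloor,\qquad T=\lceil n^\theta\rceil.
\end{gather*}
Then $d/m\to R-r\in(0,1)$, so these parameters, with $\kappa=m-d$, are admissible in Lemma~\ref{outer} for large $n$. Since $\log T/\log p\to\theta$ and $m=O(n/\log n)$, we have
\begin{equation}\label{asym}
L_0=n\theta(R-r)-o(n),\qquad2^{m+1}p^\tau=q^{o(n)}.
\end{equation}

\emph{Encoder.} Split the first $m\ell$ source symbols into $m$ blocks of length $\ell$, and split each block into pieces of length $a$. As $q^\ell\le n<p$, block $i$ can be read as the base-$q$ expansion of an element $z_i\in\F_p$. Send the value of the map $h$ of Lemma~\ref{inner} on every piece, the syndrome $s_\lambda(z)$, and the last $n-m\ell$ symbols. For large $n$ the number of $q$-ary symbols needed is at most
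$$(nr+n/a)+(n(R-r)-2n/a+1)+\ell\le\lfloor nR\rfloor.$$

\emph{Decoder.} For a piece with side information $y$, consider the sequences that have the received hash value, and give them probabilities proportional to $w(\cdot|y)$. The true piece $x$ then has probability $1/(1+\Lambda(x,y))$. Let $\pi_i$ be the product of these distributions over the pieces of block $i$, extended by zero to $\F_p$. Form $\hat z_i$ from a most probable candidate for each piece. Run the two-stage decoder, and convert its output back to a source sequence. If the input or this output is not of the required form, return an arbitrary sequence.

The guess $\hat z$ is read from a table of size $\exp(O(a))=n^{o(1)}$, and the $\pi_i$ are computed only if Stage 2 is reached. Hence the encoder and Stage 1 take time $\tO(n)$. Together with Theorem~\ref{soft}, this proves (b).

We next prove (a). The quantity $L(z)$ is a sum of at most $n/a$ independent copies of $\log(1+\Lambda)$. For $0<\rho\le1$, the inequality $(1+\Lambda)^\rho\le1+\Lambda^\rho$ and \eqref{moment} give
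$$\E q^{\rho L(z)}\le(2J^3)^{n/a}q^{n\rho(H_\rho(X|Y)-r)^+}.$$
Here $(2J^3)^{n/a}=q^{o(n)}$. By \eqref{cond} and \eqref{asym}, the average of $P_e$ over $\lambda$ is at most $q^{-n(E-o(1))}$, uniformly in $P$.

To obtain one $\lambda$ that serves all $P$, let $J_n=(n+1)^{q|\cY|}$. For a joint type $Q$ of length $n$, let $\varepsilon_\lambda(Q)$ be the fraction of pairs of type $Q$ that are decoded incorrectly. By Markov's inequality, a random $\lambda$ satisfies
$$\varepsilon_\lambda(Q)\le nJ_n\,\E_{\lambda'}\varepsilon_{\lambda'}(Q)\quad\text{for all }Q$$
with probability at least $1-1/n$. For every $P$, the error probability is a convex combination of the $\varepsilon_\lambda(Q)$, with coefficients that do not depend on $\lambda$. Fixing such a $\lambda$ therefore costs only the factor $nJ_n=q^{o(n)}$, and (a) follows.

It remains to prove (c). As $\rho\downarrow0$, the functions $P\mapsto H_\rho(X|Y)$ decrease to $H(X|Y)$, and all of them are continuous. By Dini's theorem there is $\rho\in(0,1]$, not depending on $P$, such that $H_\rho(X|Y)\le H(X|Y)+\delta/2$. A piece can be guessed incorrectly only if $\Lambda\ge1$. Thus, by \eqref{moment}, the independent events $\{\hat z_i\ne z_i\}$ have probability at most
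$$\beta=(\ell/a)J^3q^{-a\rho\delta/2}.$$
Since $\ell\le a^2$, we have $\beta\le e^{-2}/a$ for large $n$. The probability that more than $\tau$ of these events occur is then at most
\begin{equation}\label{rare}
\binom m{\tau+1}\beta^{\tau+1}\le(ea\beta)^{\tau+1}\le e^{-m/a}\le\exp(-n/\log^2n).
\end{equation}
Outside this event Stage 1 returns the correct word. By (b) and $\theta<1$, Stage 2 contributes $o(1)$ to the expected running time.
\end{proof}

The vector $\lambda$ is the only part of the code that is chosen at random. Parts (b) and (c) hold for every $\lambda$. In particular, with $H^*<r<R$ and with Stage 2 omitted, we obtain a deterministic scheme that has the rate and the vanishing error probability of \cite{YB}, in near-linear worst-case time.

\subsection{Error exponents for $K$ decoders}
\begin{corollary}\label{cor}
Let $(X,Y_1,\dots,Y_K)$ take values in finite sets, and let $H^*=\max_kH(X|Y_k)<R<1$.

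(i) There is a sequence of codes of rate $R$, with encoding time $\tO(n)$, such that every decoder $k$ has expected running time $\tO(n)$ and
$$\liminf_{n\to\infty}-\tfrac1n\log P_e^k\ge E_k\triangleq\max_{0\le\rho\le1}\rho\,\big(R-\max\{H^*,H_\rho(X|Y_k)\}\big)>0.$$
If $H(X|Y_k)=H^*$, then $E_k$ is the random coding exponent of $(X,Y_k)$. The worst-case decoding time is $\exp(n/(\log n)^{\omega(1)})$.

(ii) Suppose that some pair $(X,Y_k)$ with $H(X|Y_k)=H^*$ is nondegenerate. Then there is $R_1>H^*$ such that, for $H^*<R<R_1$, every sequence of codes of rate $R$, with arbitrary decoders, satisfies
$$\limsup_{n\to\infty}-\tfrac1n\log\max_kP_e^k\le\min_kE_k.$$
Thus the codes in (i) have the optimal exponent.

(iii) For every $\epsilon\in(0,1)$ and all large $n$, there is a code of rate $R$ with $P_e\le q^{-n(E_{\rm r}(R)-\epsilon)}$ for all distributions on $\cX\times\cY$ simultaneously. Its encoding time is $\tO(n)$, and its worst-case decoding time is $\exp(O(n^{1-\epsilon}\log^2n))$.
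\end{corollary}
\begin{proof}
For (i), apply Theorem~\ref{main} with $r=H^*+1/j$ and $\theta=1-1/j$, where $j$ is a large integer. For decoder $k$, the exponent \eqref{E} is at least $E_k-2/j$. Choose an increasing sequence $n_j$ such that for $n\ge n_j$ these codes satisfy $P_e^k\le q^{-n(E_k-3/j)}$ for all $k$, obey the bounds $n(\log n)^C$ on encoding time and expected decoding time, and have worst-case decoding time at most $\exp(n/(\log n)^j)$. Use the $j$th code for $n_j\le n<n_{j+1}$. We have $E_k>0$ by continuity of $H_\rho$ at $\rho=0$. If $H(X|Y_k)=H^*$, then $H_\rho(X|Y_k)\ge H^*$ for all $\rho$, so $E_k$ is the random coding exponent.

For (ii), let $\cK$ be the set of $k$ for which $(X,Y_k)$ is nondegenerate and $H(X|Y_k)=H^*$. If $j\notin\cK$, then either $H(X|Y_j)<H^*$ or $H_\rho(X|Y_j)$ is constant in $\rho$. So there is $\rho_0\in(0,1]$ such that $H_{\rho_0}(X|Y_j)\le H^*$ for all $j\notin\cK$. For these $j$ we have $E_j\ge\rho_0(R-H^*)$.

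Let $F_k$ be Gallager's function of $(X,Y_k)$, and put $R_1=\min_{k\in\cK}F_k'(\rho_0)$. By strict convexity, $R_1>H^*$. If $R<R_1$ and $k\in\cK$, the maximum defining $E_k$ is attained at some $\rho<\rho_0$, so $E_k\le\rho_0(R-H^*)$. Consequently $\min_kE_k$ is attained at some $k\in\cK$. For this $k$ we have $R<F_k'(1)$, and the sphere-packing bound shows that decoder $k$ alone cannot have an exponent above $E_k$.

For (iii), take $r=0$ and $\theta=1-\epsilon$. Then \eqref{E} is at least $E_{\rm r}(R)-\epsilon R$, and $R<1$.
\end{proof}

\section{Soft-Decision Decoding of Reed--Solomon Codes}\label{s3}
In this section we prove Theorem~\ref{soft}. The Hasse derivatives $\varphi^{[j]}$ of a polynomial $\varphi$ are defined by
\begin{equation}\label{taylor}
\varphi(x+\zeta)=\sum_{j\ge0}\varphi^{[j]}(x)\zeta^j.
\end{equation}
For $\Psi\in\F_p[x,u_0,\dots,u_D]$ we write $\Psi[\varphi]$ for the univariate polynomial $\Psi(x,\varphi(x),\varphi^{[1]}(x),\dots,\varphi^{[D]}(x))$. We first find $\Psi\ne0$ such that $\Psi[\varphi]=0$ for all $\varphi$ satisfying \eqref{radius}, and then solve this equation.

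\subsection{Interpolation}
Set
$$D=\lfloor T\ln T\rfloor,\qquad B=2+\ln D,\qquad A=\frac T{2\ln T}.$$
Since $T\ge100$,
\begin{equation}\label{B}
B+1\le\ln T+\ln\ln T+3\le2\ln T.
\end{equation}
For $i\in[m]$ and $c\in\F_p$, compute an integer $\mu_{i,c}\ge0$ such that
\begin{equation}\label{mu}
T\ln(1+A\pi_i(c))-2\le\mu_{i,c}\le T\ln(1+A\pi_i(c)).
\end{equation}
We have $\mu_{i,c}\le D$ because $1+A\le T$. For a vector $\nu=(\nu_1,\dots,\nu_D)$ of nonnegative integers, write $u^\nu=\prod_{j=1}^Du_j^{\nu_j}$. Its degree is $|\nu|=\sum_j\nu_j$, and its weight is $\|\nu\|=\sum_jj\nu_j$.

\begin{lemma}\label{interp}
There is a nonzero linear combination $\Psi$ of the monomials
\begin{equation}\label{monomials}
x^bu_0^tu^\nu,\qquad0\le b<mT,\quad0\le t<T,\quad|\nu|\le TB,
\end{equation}
such that for all $i\in[m]$ and $c\in\F_p$,
\begin{equation}\label{local}
\Psi\Big(i-\zeta,\ c-\sum_{j=1}^D\zeta^ju_j,\ u_1,\dots,u_D\Big)\equiv0\pmod{\zeta^{\mu_{i,c}}}
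\end{equation}
in the ring $\F_p[\zeta,u_1,\dots,u_D]$.
\end{lemma}
\begin{proof}
For an integer $W\ge0$, let $N(W)$ be the number of $\nu$ with $\|\nu\|\le W$. Let $N'(W)$ be the number of these that also satisfy $|\nu|\le TB$. We look for $\Psi$ using only the monomials \eqref{monomials} with $\|\nu\|\le W$. The number of unknown coefficients is
$$\mathcal U(W)=mT^2N'(W).$$
In the substitution \eqref{local}, each new factor $u_j$ comes with a factor $\zeta^j$. The coefficient of $\zeta^s$ therefore contains only monomials of weight at most $W+s$. So \eqref{local} amounts to at most
$$\mathcal V(W)=\sum_{i,c}\ \sum_{s=0}^{\mu_{i,c}-1}N(W+s)$$
homogeneous linear equations. We show by averaging that $\mathcal U(W)>\mathcal V(W)$ for some $W$.

Let $\omega=e^{-1/T}$ and $G=\sum_\nu\omega^{\|\nu\|}=\prod_{j=1}^D(1-\omega^j)^{-1}$. Under the distribution $\omega^{\|\nu\|}/G$, the coordinate $\nu_j$ is geometric with mean $1/(e^{j/T}-1)\le T/j$. Hence
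$$\E|\nu|\le T(1+\ln D)=T(B-1),$$
and Markov's inequality gives $\Pr[|\nu|\le TB]\ge1/B$. It follows that
\begin{equation}\label{unknowns}
(1-\omega)\sum_{W\ge0}\omega^W\mathcal U(W)=mT^2\sum_{|\nu|\le TB}\omega^{\|\nu\|}\ge\frac{mT^2G}B.
\end{equation}
On the other hand,
$$(1-\omega)\sum_{W\ge0}\omega^WN(W+s)=\sum_\nu\omega^{(\|\nu\|-s)^+}\le e^{s/T}G,$$
while by \eqref{mu},
$$\sum_{s=0}^{\mu_{i,c}-1}e^{s/T}\le T(e^{\mu_{i,c}/T}-1)\le TA\pi_i(c).$$
Each $\pi_i$ sums to $1$, so
\begin{equation}\label{equations}
(1-\omega)\sum_{W\ge0}\omega^W\mathcal V(W)\le mTAG.
\end{equation}
By \eqref{B} we have $A<T/B$. Comparing \eqref{unknowns} with \eqref{equations} gives the required $W$.
\end{proof}

The algorithm need not find $W$, since it can solve \eqref{local} using all the monomials \eqref{monomials}. Before and after the substitution, the total degree in the $u_j$ is less than $T(B+1)\le2T\ln T$. There are at most $2^{2T\ln T+D+1}$ monomials in the $u_j$ of such degree. Gaussian elimination therefore finds $\Psi$ in time $p^{O(1)}\exp(O(T\ln T))$.

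\begin{lemma}\label{vanish}
If $\deg\varphi<\kappa$ and $\varphi$ satisfies \eqref{radius}, then $\Psi[\varphi]=0$.
\end{lemma}
\begin{proof}
All derivatives of $\varphi$ have degree less than $\kappa$, so
\begin{equation}\label{degree}
\deg\Psi[\varphi]<T\big(m+\kappa(B+1)\big).
\end{equation}
Fix $i$, and put $c=\varphi(i)$ and $\zeta=i-x$. By \eqref{taylor},
$$\varphi(x)\equiv c-\sum_{j=1}^D\zeta^j\varphi^{[j]}(x)\pmod{\zeta^{D+1}}.$$
Substitute $u_j=\varphi^{[j]}(x)$ in \eqref{local}. Since $\mu_{i,c}\le D$, we find that $\Psi[\varphi]$ is divisible by $(i-x)^{\mu_{i,c}}$. By \eqref{mu}, \eqref{radius}, and \eqref{B}, these multiplicities satisfy
\begin{align*}
\frac1T\sum_{i=1}^m\mu_{i,\varphi(i)}
&\ge m\ln A-\sum_{i=1}^m\ln\frac1{\pi_i(\varphi(i))}-\frac{2m}T\\
&\ge\kappa\ln T+m\Big(\ln\ln T+5-\ln2-\frac2T\Big)\\
&\ge\kappa\ln T+m(\ln\ln T+4)\ \ge\ m+\kappa(B+1).
\end{align*}
Their sum exceeds the degree of $\Psi[\varphi]$ by \eqref{degree}, which proves the lemma.
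\end{proof}

\subsection{Solving the differential equation}
We follow the power series method of \cite{Kop}, and give the details for completeness.

\begin{lemma}\label{solve}
All $\varphi\in\F_p[x]$ with $\deg\varphi<\kappa$ and $\Psi[\varphi]=0$ can be listed in time $\exp(O(T\ln^2p))$.
\end{lemma}
\begin{proof}
Put $\Psi_0=\Psi$. As long as $\Psi_l$ involves some variable $u_j$, let $\Psi_{l+1}$ be its partial derivative with respect to the variable of largest index that it involves. The total degree of $\Psi$ in the $u_j$ is less than $2T\ln T\le p$. Therefore all the $\Psi_l$ are nonzero, and after fewer than $p$ steps we reach a nonzero polynomial in $x$ alone. For each solution $\varphi$ there is thus an $l$ with
$$\Psi_l[\varphi]=0,\qquad\Psi_{l+1}[\varphi]\ne0.$$
The bound \eqref{degree} also holds for $\Psi_{l+1}[\varphi]$, so its degree is less than $2p^2<p^3$. Hence there is $\alpha\in\F_{p^3}$ such that $\Delta=\Psi_{l+1}[\varphi](\alpha)\ne0$.

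Let $u_t$ be the variable of largest index in $\Psi_l$. Write $\varphi(\alpha+\zeta)=\sum_bc_b\zeta^b$, so that
$$\varphi^{[j]}(\alpha+\zeta)=\sum_{b\ge j}\binom bjc_b\zeta^{b-j}.$$
The value $\Delta$ is determined by $l$, $\alpha$, and $c_0,\dots,c_t$. For $s\ge1$, the coefficient of $\zeta^s$ in $\Psi_l[\varphi](\alpha+\zeta)$ equals
$$\binom{t+s}t\Delta\,c_{t+s}+(\text{a polynomial in }c_0,\dots,c_{t+s-1}).$$
This coefficient is zero. If $t+s<\kappa$, the binomial coefficient is nonzero in $\F_p$, because $\kappa<p$. So $c_0,\dots,c_t$ determine all the remaining coefficients of $\varphi$ one after another.

The algorithm tries all $l$, all $\alpha\in\F_{p^3}$, and all $c_0,\dots,c_t\in\F_{p^3}$ that give $\Delta\ne0$. It computes the resulting polynomial of degree less than $\kappa$, and keeps it if it lies in $\F_p[x]$ and solves the equation. There are at most $p^{3D+7}$ trials, each taking time polynomial in $p$ and in the size of $\Psi$. As $D\le T\ln p$, the time bound follows.
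\end{proof}

Lemmas~\ref{interp}--\ref{solve} prove Theorem~\ref{soft}.

\section{Coding over a Discrete Memoryless Channel}\label{s4}
\subsection{Problem Statement}
Let $W(v|u)$ be a channel with finite alphabets, and let $P_U$ be an input distribution. Define
$$E_0(\rho)=-\log\sum_v\Big(\sum_uP_U(u)W(v|u)^{1/(1+\rho)}\Big)^{1+\rho},\qquad E_W(R)=\max_{0\le\rho\le1}(E_0(\rho)-\rho R).$$
Gallager \cite{Gal65} showed that random codes attain the exponent $E_W(R)$, which is positive for $R<I(U;V)$. We approach it with concatenated codes of the kind studied in \cite{For,Th}, using the two-stage decoder.

\begin{proposition}\label{channel}
Let $0<R<I(U;V)$ and $\epsilon>0$. For all large $n$ there is a code for $W$ of length $n$ and rate at least $R$ whose encoding time is $\tO(n)$. For a uniformly distributed message, its error probability is at most $q^{-n(E_W(R)-\epsilon)}$ and its expected decoding time is $\tO(n)$.
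\end{proposition}

\subsection{Coding Scheme}
\begin{proof}[Proof of Proposition~\ref{channel}]
Let $\rho$ attain the maximum in $E_W(R)$. Then $\rho>0$ and $E_0(\rho)/\rho>R$. Choose $r\in(R,E_0(\rho)/\rho)$ and $\theta\in(0,1)$ such that
$$\rho\theta(r-R)>E_W(R)-\epsilon,$$
and put $\eta=E_0(\rho)-\rho r>0$.

Let $a=\lceil\sqrt{\log n}\,\rceil$ and $M=\lceil q^{ar}\rceil$. Given inner codewords $u(1),\dots,u(M)$ of length $a$, take $w(j|v)$ to be a rational number with $O(a)$ bits between $W^a(v|u(j))^{1/(1+\rho)}$ and twice this value. For a uniform index $j$ and the corresponding channel output $v$, let $\Lambda=\sum_{j'\ne j}w(j'|v)/w(j|v)$. Draw the codewords independently from $P_U^a$ and apply Jensen's inequality to the sum over $j'$, as in \cite{Gal65}. This shows that some inner code satisfies
\begin{equation}\label{chmoment}
\E\Lambda^\rho\le2(M-1)^\rho q^{-aE_0(\rho)}\le2q^{-a\eta}.
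\end{equation}

Let $t$ be the least integer with $M^t\ge2n$, and choose a prime $M^t/2<p\le M^t$. Then $t=O(a)$ and $n<p\le n^{1+o(1)}$. Set
$$m=\lfloor n/(at)\rfloor,\quad\kappa=\lceil nR/\log p\rceil,\quad d=m-\kappa,\quad\tau=\lfloor m/a\rfloor,\quad T=\lceil n^\theta\rceil.$$
Since $m\log p=nr+o(n)$, these parameters are admissible in Lemma~\ref{outer} for large $n$. They give $L_0=n\theta(r-R)-o(n)$ and $2^{m+1}p^\tau=q^{o(n)}$.

The message selects a word $z$ in the coset $\sigma+\cC_\lambda$, which has $p^\kappa\ge q^{nR}$ elements. Each $z_i$ is written with $t$ digits in base $M$, and each digit is sent with the inner code. Any remaining channel uses are ignored. The receiver normalizes $w(\cdot|v)$ for each digit, and lets $\pi_i$ be the product of these distributions conditioned on $\{0,\dots,p-1\}$. It forms $\hat z_i$ from the most probable digits, reduced modulo $p$, and runs the two-stage decoder with syndrome $s_\lambda(\sigma)$.

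Choose $\lambda$ and $\sigma\in\F_p^m$ independently and uniformly. Then $z$ is uniform on $\F_p^m$, and $z$ together with the channel output is independent of $\lambda$. The probability of any digit string for $z_i$ is at most twice its probability under the uniform distribution on $M^t$ strings. The conditioning can only increase $\pi_i(z_i)$. So \eqref{chmoment} gives
$$\E q^{\rho L(z)}\le(2\cdot3^t)^m=q^{o(n)},\qquad\Pr[\hat z_i\ne z_i]\le4tq^{-a\eta}.$$
By Lemma~\ref{outer}, the average error probability is at most $q^{-n\rho\theta(r-R)+o(n)}$. As in \eqref{rare}, Stage 2 is reached with average probability at most $\exp(-n/\log^2n)$. By Markov's inequality, some pair $(\lambda,\sigma)$ satisfies both bounds up to a factor of $3$. Encoding and Stage 1 take time $\tO(n)$, and Stage 2 takes time $\exp(O(n^\theta\log^2n))$. This completes the proof.
\end{proof}

\begin{thebibliography}{99}
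\bibitem{SW} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4, 1973.
\bibitem{YB} M.~Ye and A.~Barg, ``Universal source polarization and an application to a multi-user problem,'' arXiv:1408.6824, 2014.
\bibitem{HU} S.~H. Hassani and R.~Urbanke, ``Universal polar codes,'' arXiv:1307.7223, 2013.
\bibitem{SaW} E.~\c{S}a\c{s}o\u{g}lu and L.~Wang, ``Universal polarization,'' arXiv:1307.7495, 2013.
\bibitem{ST} B.~Shuval and I.~Tal, ``Universal polarization for processes with memory,'' arXiv:1811.05727, 2018.
\bibitem{WD} H.-P. Wang and I.~Duursma, ``Polar codes' simplicity, random codes' durability,'' arXiv:1912.08995, 2019.
\bibitem{Gal76} R.~G. Gallager, ``Source coding with side information and universal coding,'' MIT report LIDS-P-937, 1976.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Towards a general theory of source networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, no.~2, 1980.
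\bibitem{Cs} I.~Csisz\'ar, ``Linear codes for sources and source networks: Error exponents, universal coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~4, 1982.
\bibitem{For} G.~D. Forney, Jr., \emph{Concatenated Codes}. MIT Press, 1966.
\bibitem{BZ} E.~L. Blokh and V.~V. Zyablov, \emph{Linear Concatenated Codes}. Nauka, 1982 (in Russian).
\bibitem{BaZ} A.~Barg and G.~Z\'emor, ``Error exponents of expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, 2002.
\bibitem{CME} T.~P. Coleman, M.~M\'edard, and M.~Effros, ``Towards practical minimum-entropy universal decoding,'' in \emph{Proc. Data Compression Conference}, 2005.
\bibitem{Th} C.~Thommesen, ``Error-correcting capabilities of concatenated codes with MDS outer codes on memoryless channels with maximum-likelihood decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~5, 1987.
\bibitem{Sil} S.~Silas, ``List decoding binary LDPC codes up to capacity in subexponential time,'' arXiv:2612.45669.
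\bibitem{ETH} OpenAI, ``The exponential time hypothesis is false,'' preprint, 2026.
\bibitem{GS} V.~Guruswami and M.~Sudan, ``Improved decoding of Reed--Solomon and algebraic-geometry codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, 1999.
\bibitem{KV} R.~Koetter and A.~Vardy, ``Algebraic soft-decision decoding of Reed--Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~11, 2003.
\bibitem{BCP} J.~Brakensiek, Y.~Chen, A.~Putterman, Z.~Zhang, and K.~Z. Zheng, ``Algorithmic list decoding of Reed--Solomon codes up to capacity,'' arXiv:2609.08005, 2026.
\bibitem{Jer} F.~G. Jeronimo, ``Algorithmic list decoding at capacity and optimal proximity gaps for Reed--Solomon codes,'' arXiv:2609.05870, 2026.
\bibitem{Kop} S.~Kopparty, ``List-decoding multiplicity codes,'' \emph{Theory of Computing}, vol.~11, 2015.
\bibitem{CW} J.~L. Carter and M.~N. Wegman, ``Universal classes of hash functions,'' \emph{J. Comput. Syst. Sci.}, vol.~18, no.~2, 1979.
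\bibitem{Jus} J.~Justesen, ``On the complexity of decoding Reed--Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~2, 1976.
\bibitem{GG} J.~von~zur Gathen and J.~Gerhard, \emph{Modern Computer Algebra}, 3rd~ed. Cambridge University Press, 2013.
\bibitem{Gal65} R.~G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~1, 1965.
\end{thebibliography}

\end{document}
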